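# Stochastic Gradient Descent on Analytic Losses: Outcomes and Limit Sets with Relaxed Step-Size via Conductance Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the step sizes of Stochastic Gradient Descent (SGD) decay like $t^{-1/p}$ with $p>2$, the loss still converges almost surely to a critical value. We ask in how many ways such a run can end, and how the answer depends on $p$. We treat coercive real-analytic losses with arbitrary singularities, under isotropic Gaussian gradient noise. We prove that the low eigenvalues of the Langevin generator near a critical level have well-defined decay exponents. For all but finitely many $p$, the tail $\sigma$-algebra of SGD has exactly one atom for each exponent larger than $p-2$. On each atom the limit set of the iterates is deterministic, and we describe it by conductances. For a large class of minimizers, including all minimizers in the plane, the limit sets are exactly the wells of depth $p-2$ of the local learning coefficient. An example shows that this coefficient does not suffice in general.

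## 1 Introduction

SGD is classically analyzed with square-summable step sizes. Jin et al. (2025), following Mertikopoulos et al. (2020), allow much slower decay. If $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^p<\infty$ for some $p>2$, then the loss converges almost surely to a critical value and the gradient tends to zero. In these theorems $p$ only determines how many moments the noise must have. The conclusion is the same for every $p$.

We ask what $p$ does to the way a run ends. A critical level of a degenerate loss can consist of wide regions joined by narrow passages. Crossing a passage costs no loss, but it takes a number of steps that is polynomial in $1/\epsilon_t$. The exponent $p$ should therefore decide which passages stay open forever. We turn this into an exact count of the outcomes of SGD for each individual loss.

**Related Works.** For simulated annealing, Hajek (1988) showed that the cooling constant is the depth of the wells that can be left. Holley, Kusuoka and Stroock (1989) related this constant to the spectral gap, and Niemiro and Pokarowski (1995) studied tail events of finite chains of this type. Wang and Zhu (2026a,b) treat singular analytic wells, giving an Eyring–Kramers formula and selection results under logarithmic cooling. The wells in these works are separated by barriers in loss value, which polynomially decaying steps eventually stop crossing.

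Within a single level, Li, Wang and Arora (2022) derive the limiting diffusion on a nondegenerate manifold of minimizers. Spectral estimates are known under a local Polyak–Łojasiewicz condition (Gong, He and Shen, 2025) and for certain isolated degenerate critical points (Delande, 2024). Karatapanis (2018) finds step-size thresholds for degenerate saddles in dimension one. Closest to our setting, Larsson (2026) derives a candidate limit of Langevin dynamics on a general analytic zero set, stratified by the local learning coefficient of Watanabe (2009), and leaves convergence open. None of these works determines the outcomes of SGD for a general analytic loss.

Our proofs borrow the concave-profile argument of Lovász and Simonovits (1993) and the evolving sets of Morris and Peres (2005). They also use Nash inequalities for a transported measure, as in Saloff-Coste and Zúñiga (2011), and the Yomdin–Gromov parametrization in the form of Pila and Wilkie (2006).

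**Our Contributions.**

**1.** For every analytic loss, the conductances and low eigenvalues at a critical level have decay exponents (Theorem 3.1).

**2.** These exponents count the outcomes of SGD exactly. In particular, they decide which critical values, including those of degenerate saddles, are reached with positive probability (Theorem 3.2).

**3.** We describe the limit set of each outcome (Theorem 3.3). For a large class of minimizers the description becomes Hajek's rule, with the learning coefficient as the energy and $p-2$ as the cooling constant (Theorem 3.4).

## 2 Preliminaries

**Problem Formulation:** Starting from a fixed $\theta_1\in\mathbb R^d$, SGD computes
$$\theta_{t+1}=\theta_t-\epsilon_tg_t .$$
The *limit set* $\omega$ is the set of accumulation points of $\{\theta_t\}$. An *outcome* is an atom of the tail $\sigma$-algebra $\bigcap_t\sigma(\theta_t,\theta_{t+1},\dots)$. On an outcome, every asymptotic property of the run is almost surely constant.

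*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). Constants $c,C>0$ and terms $o(1)$ do not depend on test functions. All estimates are for small $\epsilon$ or large $t$.

### 2.1 Step-size Conditions

**Setting 1.** The step sizes are positive and eventually nonincreasing, and for some $p>2$,
$$\epsilon_t=t^{-1/p+o(1)},\qquad \epsilon_t/\epsilon_{t+1}=1+O(1/t).$$

Thus $p$ is the infimum of the exponents for which the summability condition of Jin et al. holds. The schedules $t^{-q}$ and $t^{-q}\log(t+1)$ with $0<q<1/2$ are covered, with $p=1/q$.

## 3 Assumptions and Results

### 3.1 Assumptions

**Assumption 3.1 (Loss Function).** The function $f:\mathbb R^d\to\mathbb R$ is real analytic and coercive. Its gradient is Lipschitz, and is bounded away from zero outside a compact set.

**Assumption 3.2 (Stochastic Gradient).** $g_t=\nabla f(\theta_t)+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors.

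These assumptions imply those of Jin et al. (2025, Theorem 3.1), so $f(\theta_t)$ converges almost surely to a critical value. By analyticity there are finitely many critical values. We may therefore study one of them at a time.

### 3.2 Main Theorems

Fix a critical value and subtract a constant so that it equals $0$. Replacing $f$ by $s^{-2}f(s\,\cdot)$, we may assume $\sigma^2=2$. This changes none of the exponents below.

Let $\mathcal B$ be an open ball containing $\{f\le1\}$, and let $U=\{|f|<\eta\}$ with $\eta>0$ small. For $\epsilon>0$ put
$$\ell=\log(1/\epsilon),\qquad \mu(dx)=e^{-f(x)/\epsilon}\mathbb I_{\mathcal B}(x)\,dx,\qquad D=\{|f|\le\epsilon\ell^2\}.$$
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$, and $\bar g_E$ for the $\mu$-mean of $g$ on $E$. Measures are identified with their densities.

Let $\Lambda_1(\epsilon)\le\Lambda_2(\epsilon)\le\cdots$ be the min–max values of $\|\nabla g\|^2/\|g\|^2$ over Lipschitz $g$ with compact support in $U$. These are the Dirichlet eigenvalues of the Langevin generator at temperature $\epsilon$.

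**Definition 3.1.** A *chamber* is a definable set $E\subset\mathcal B\cap\{f\ge0\}$ such that $\mu(E)=\epsilon^{\lambda(E)+o(1)}$ for some finite $\lambda(E)$, and
$$\int_E(g-\bar g_E)^2d\mu\le\epsilon^{-o(1)}\|\nabla g\|^2\quad\text{for all Lipschitz }g. \tag{1}$$
A *chamber system* is a list of chambers $E_1,\dots,E_M$ with $\lambda(E_1)\le\dots\le\lambda(E_M)$ that covers $\{0<f<\eta\}$ for small $\eta$.

Chamber systems exist by Lemma A.1. For a chamber $E$ and a definable set $Y$, define the *conductance*
$$\operatorname{Con}(E,Y)=\inf_g\int\Big(|\nabla g|^2+(1-g)^2\mathbb I_E+g^2\mathbb I_{Y\cup\{f<0\}}\Big)d\mu .$$
The infimum is over Lipschitz $g$, and we call the integral the *cost* of $g$.

### 3.3 Existence of The Critical Exponents

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(a) For every chamber $E$ and definable set $Y$, the following limit exists in $[0,\infty]$:*
$$b(E,Y)=\lim_{\epsilon\to0}\frac{\log\big(\operatorname{Con}(E,Y)/\mu(E)\big)}{\log\epsilon}.$$

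*(b) For small $\eta$ and every $k$, the limit*
$$\alpha_k=\lim_{\epsilon\to0}\frac{\log\min\{\Lambda_k(\epsilon),1\}}{\log\epsilon}$$
*exists in $[0,\infty]$. For any chamber system, the nonzero $\alpha_k$ are, with multiplicity, the nonzero depths*
$$b_i=b(E_i,\,E_1\cup\dots\cup E_{i-1}).$$

In particular, only finitely many $\alpha_k$ are nonzero, and they do not depend on $\eta$. A conductance is an infimum over a function space, so o-minimality does not apply to it directly. We approximate it by an expression in finitely many real variables.

*Proof.* **Phase I:** (Proving Item (a))

Fix $K>d$. Let $w$ be $e^{-f/\epsilon}$ clipped to $[\epsilon^K,\epsilon^{-K}]$, and define $\operatorname{Con}_w$ with $w$ in place of $\mu$ on $\mathcal B$. Note that $w(x)\le Cw(y)$ for $x,y\in\mathcal B$ with $|x-y|\le2\epsilon$. By Lemma A.2,
$$\operatorname{Con}+\epsilon^{K/2-2}\asymp\operatorname{Con}_w+\epsilon^{K/2-2}.$$
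Since $K$ is arbitrary, it suffices to show that $\log(\operatorname{Con}_w+\epsilon^K)/\log\epsilon$ converges.

Fix an integer $n$ and put $r_k=\epsilon^{k/n}$ for $0\le k\le n$. Let $Q_0=\mathcal B$ and $Q_k=\mathcal B\cap B(z_k,r_k)$, where $z_1,\dots,z_n$ range over a fixed large cube.

For $k<n$, Lemma A.3 gives boundedly many disjoint pieces of $Q_k$, depending definably on $(\epsilon,z_k)$. Their union $Q_k'$ misses a volume of at most $\epsilon^{d+1}$, and each piece $X$ satisfies
$$\inf_{a\in\mathbb R}\int_X(g-a)^2w\le\epsilon^{-1/n}r_k^2\int_{Q_k}|\nabla g|^2w. \tag{2}$$
Let the vector $c_k$ assign a value in $[0,1]$ to each piece, and let $\varphi_k$ be the resulting step function on $Q_k'$. Let $c_n\in[0,1]$ be a scalar. Define
$$L=\prod_{k=1}^nr_k^{-d}\int_{Q_1\cap\dots\cap Q_n}\Big[\sum_{k=0}^{n-1}\frac{(c_n-\varphi_k)^2}{r_{k+1}^2}\mathbb I_{Q_k'}+(1-c_n)^2\mathbb I_E+c_n^2\mathbb I_{Y\cup\{f<0\}}\Big]w\,dy,$$
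$$\mathcal I=\inf_{c_0}\int dz_1\,\inf_{c_1}\int dz_2\cdots\int dz_n\,\inf_{c_n}L .$$
We claim that
$$c\operatorname{Con}_w\le\mathcal I\le C\epsilon^{-3/n}\operatorname{Con}_w. \tag{3}$$

For the upper bound, take $g$ with values in $[0,1]$. Let $c_k$ list the $w$-means of $g$ on the pieces, and let $c_n$ be its $w$-mean on $Q_n$. Insert $g$ into each square and integrate out the $z_j$ on which a term does not depend. Now apply (2), the Poincaré inequality on the convex set $Q_n$, and $r_k^2/r_{k+1}^2=\epsilon^{-2/n}$.

For the lower bound, choose measurable near-minimizers $c_k=c_k(z_1,\dots,z_k)$. This is possible because all the expressions are continuous in the $c_k$. Let $\chi_k$ be a standard mollifier supported in $B(0,r_k/2)$, and put
$$g(x)=\int c_n(z)\prod_{k=1}^n\chi_k(x-z_k)\,dz .$$
Jensen's inequality bounds the last two terms of the cost of $g$ by $C\int L\,dz$.

Consider the term of $\nabla g(x)$ in which the derivative falls on $\chi_{k+1}$. Since $\int\nabla\chi_{k+1}=0$, we may subtract from $c_n$ any function of $(x,z_1,\dots,z_k)$. We subtract the average of $\varphi_k$ over $Q_k'\cap B(x,\epsilon/2)$. On the support of the integrand, this set lies in every $Q_j$ and has volume at least $c\epsilon^d$. By Cauchy–Schwarz, the square of the term is at most
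$$\frac{C}{r_{k+1}^2\,\epsilon^{d}}\prod_jr_j^{-d}\int_{\{|z_j-x|\le r_j/2\ \forall j\}}\int_{Q_k'\cap B(x,\epsilon/2)}(c_n-\varphi_k(y))^2\,dy\,dz .$$
Multiplying by $w(x)\le Cw(y)$ and integrating in $x$ gives at most $C\int L\,dz$. This proves (3).

Finally, $\mathcal I$ arises from a definable integrand on a fixed box by finitely many infima and one-dimensional integrals. Add $\epsilon^K$ to the integrand. This adds $C\epsilon^K$ to $\mathcal I$, and all intermediate functions then lie between two fixed powers of $\epsilon$. For such a function $F$ on a fixed interval, dyadic decomposition gives
$$[F]\le\int F\le C\ell\,[F],\qquad [F]:=\sup_{y>0}\,y\cdot\operatorname{length}\{F\ge y\}.$$
In a definable family, $\{F\ge y\}$ is a union of boundedly many intervals, so $[F]$ is definable in the parameters.

Replacing every integral by $[\,\cdot\,]$ gives a definable function $\mathcal I^*(\epsilon)$ within a factor $\ell^C$ of $\mathcal I+\epsilon^K$. The definable function $\log\mathcal I^*/\log\epsilon$ has a limit at $0$. By (3), the upper and lower limits of $\log(\operatorname{Con}_w+\epsilon^K)/\log\epsilon$ differ by at most $3/n$. Let $n\to\infty$. The bound $b\ge0$ follows by taking $g=0$.

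**Phase II:** (Proving Item (b))

Fix $\Delta>0$ that is not a depth, and $\delta>0$ with $3\delta<\Delta$ and $3\delta<|b_i-\Delta|$ for all $i$. Call $i$ *deep* if $b_i>\Delta$, and let $n_*$ be the number of deep indices.

Let $g$ be Lipschitz with compact support in $U$. Test the conductance with $g/\bar g_E$ when $\bar g_E\ne0$, and use (1) and Lemma A.1(b). If $b(E,Y)<\infty$, this gives
$$\int_Eg^2d\mu\le\epsilon^{-b(E,Y)-o(1)}\Big(\|\nabla g\|^2+\int_Yg^2d\mu\Big). \tag{4}$$
For $i$ not deep, apply (4) to $(|g|-z)_+$, where $z=\max_{j<i}|\bar g_{E_j}|$ (and $z=0$ if $i=1$). Using (1) and $\mu(E_i)\le\epsilon^{-o(1)}\mu(E_j)$ for $j<i$, we get
$$\int_{E_i}g^2d\mu\le\epsilon^{-\Delta+3\delta}\|\nabla g\|^2+\epsilon^{-o(1)}\sum_{j<i}\int_{E_j}g^2d\mu .$$
Induction on $i$, with (1) on the deep chambers and Lemma A.1(b), yields
$$\|g\|^2\le\epsilon^{-\Delta+2\delta}\|\nabla g\|^2+\epsilon^{-o(1)}\sum_{i\text{ deep}}\mu(E_i)\,\bar g_{E_i}^2. \tag{5}$$
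Hence $\Lambda_{n_*+1}\ge\epsilon^{\Delta-2\delta}$.

For the opposite bound, call a Lipschitz function $h:\mathbb R^d\to[0,1]$ a *cutoff* if it vanishes outside $D$, and put
$$\mathcal C(h)=\|\nabla h\|^2+\|\min\{h,1-h\}\|^2 .$$
The next lemma is proved in Appendix B.6.

**Lemma 3.1.** *If $b(E,Y)>\Delta+3\delta$, there is a cutoff $h$ with*
$$\mathcal C(h)+\int_E(1-h)^2d\mu+\int_Yh^2d\mu\le\epsilon^{\Delta+2\delta}\mu(E).$$

For deep $i$, let $h_i$ be this cutoff for $(E_i,\bigcup_{j<i}E_j)$. Let $H_i$ be the minimum of $h_i$ and of all $1-h_j$ with $j>i$ deep. Then $H_i+H_j\le1$ for $i\ne j$. Since $\mu(E_j)\le\epsilon^{-o(1)}\mu(E_i)$ for $j>i$,
$$\mathcal C(H_i)+\int_{E_i}(1-H_i)^2d\mu+\sum_{j\ne i,\ j\text{ deep}}\int_{E_j}H_i^2d\mu\le\epsilon^{\Delta+\delta}\mu(E_i). \tag{6}$$
The functions $(2H_i-1)_+$ are nonzero on disjoint sets and have Rayleigh quotients $O(\epsilon^{\Delta+\delta})$. So $\Lambda_k\le C\epsilon^{\Delta+\delta}$ for $k\le n_*$. Letting $\Delta$ vary proves (b). ∎

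### 3.4 Counting The Outcomes

From now on $\Delta=p-2$.

**Theorem 3.2.** *Let Setting 1 and Assumptions 3.1–3.2 hold, and suppose that $p-2$ is none of the $\alpha_k$. Up to a null set, the event $\{f(\theta_t)\to0\}$ is the disjoint union of exactly*
$$n_*=\#\{k:\alpha_k>p-2\}=\#\Big\{k:\sum_t\epsilon_t^2\,\Lambda_k(\epsilon_t)<\infty\Big\}$$
*outcomes $\mathcal A_i$, indexed by the deep chambers of any chamber system.*

Thus a critical value is reached with positive probability if $p<2+\alpha_1$, and is almost surely avoided if $p>2+\alpha_1$, apart from the finitely many excluded $p$. The count does not depend on $\theta_1$ or $\sigma$. Summing over critical values, SGD has finitely many outcomes, and one is lost each time $p$ passes a value $2+\alpha_k$.

*Proof.* We split late times into consecutive *windows* $[s,s+N]$ that share endpoints. In each window, $\mu$, $D$ and $\ell$ refer to $\epsilon=\epsilon_s$, and
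$$N=\lfloor s\ell^{-6}\rfloor,\qquad\tau=e^{-\ell^3},\qquad\text{so that}\quad N\epsilon^2=\epsilon^{-\Delta+o(1)} .$$
Only $O(k^6)$ windows start in $[2^k,2^{k+1})$, so every positive power of $\epsilon$ is summable over the windows.

For bounded $u$ vanishing outside $D$, put
$$\mathcal D(u)=\epsilon^{-d-2}\iint_{|x-y|\le\epsilon}(u(x)-u(y))^2\,\mu(dx)\,dy .$$
The mollification $\tilde u$ of $u$ at scale $\epsilon$ satisfies
$$\|\nabla\tilde u\|^2+\epsilon^{-2}\|u-\tilde u\|^2\le C\mathcal D(u).$$
So (1), (4) and (5) hold for $u$, with $C\mathcal D(u)$ in place of the gradient term. If $u$ vanishes on at least half of the mass of $E_i$, then (1) gives $\mu(E_i)\bar u_{E_i}^2\le\epsilon^{-o(1)}\mathcal D(u)$. Therefore
$$\|u\|^2\le\epsilon^{-\Delta+\delta}\mathcal D(u)+\epsilon^{-o(1)}\sum_{i\in I(u)}\mu(E_i)\,\bar u_{E_i}^2, \tag{7}$$
where $I(u)$ is the set of deep $i$ with $\mu(E_i\cap\{u\ne0\})>\mu(E_i)/2$.

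We use three lemmas on the dynamics, proved in Appendices B.7–B.9.

**Lemma 3.2.** *Almost surely on $\{f(\theta_t)\to0\}$, we have $|f(\theta_t)|=O(\epsilon_t\log t)$.*

**Lemma 3.3.** *Let $H$ be a cutoff and $W=\{H>3/4\}$. Let $e(x)$ be the probability that SGD started from $\theta_s=x$ leaves $W$ during the window. Then*
$$\int_We\,d\mu\le CN\big(\epsilon^2\mathcal C(H)+\tau\big).$$

**Lemma 3.4.** *Fix $\beta,\delta>0$. Let $D_t\subset D$ be Borel sets, and let $A\ge0$. Suppose that for at least $\beta N$ times $t$ in the window, every bounded $u$ vanishing outside $D_t$ satisfies*
$$\|u\|^2\le\epsilon^{-\Delta+\delta}\mathcal D(u)+A\|u\|_1^2 .$$
*For any law of $\theta_s$, let $\nu$ be the law of $\theta_{s+N}$ restricted to the event that $\theta_t\in D_t$ throughout the window. Then $\|d\nu/d\mu\|^2\le CA+\tau$. If $A=0$, that event has probability at most $\tau^{1/3}$.*

**Phase I:** (There are at least $n_*$ disjoint tail events)

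For deep $i$, let $W_i=\{H_i>3/4\}$. These sets are disjoint, and by (6), $W_i$ carries a fraction $1-o(1)$ of the mass of $E_i$. Let $\mathcal A_i$ be the event that SGD stays in the current set $W_i$ throughout every sufficiently late window. The $\mathcal A_i$ are disjoint tail events contained in $\{f(\theta_t)\to0\}$. We show that $\mathbb P(\mathcal A_i)>0$.

Let a prime denote the next window. The measures $\mu$ and $\mu'$ are comparable on $D\supset D'$. Applying (5) to $H_i-H_i'$ and using (6) gives $\|H_i-H_i'\|^2\le\epsilon^{2\delta}\mu(E_i)$. On $W_i\setminus W_i'$, either $H_i'\in[1/4,3/4]$ or $H_i-H_i'\ge1/2$. Hence
$$\mu(W_i\setminus W_i')\le\epsilon^{\delta}\mu(E_i). \tag{8}$$

Start SGD at the beginning of a late window from the normalized restriction of $\mu$ to $E_i\cap W_i$. Kill it when it is outside the current $W_i$. By Lemma 3.3 and (6), it loses mass at most $\epsilon^{\delta-o(1)}$ in the first window.

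If $u$ vanishes outside $W_i$, then $I(u)\subset\{i\}$. So (7) and Lemma 3.4 show that, at the end of every window, the surviving law satisfies
$$\|d\nu/d\mu\|^2\le\epsilon^{-o(1)}/\mu(E_i).$$
By Cauchy–Schwarz, (8) and Lemma 3.3, the mass lost in the next window is at most
$$\|d\nu/d\mu\|\Big(\mu(W_i\setminus W_i')+\int_{W_i'}e'\,d\mu\Big)^{1/2}\le\epsilon^{\delta/2-o(1)} .$$
These losses are summable, so from a late enough start the process survives forever with positive probability. Every $\theta_t$ with $t\ge2$ has a strictly positive density. Hence $\mathbb P(\mathcal A_i)>0$.

**Phase II:** (There are at most $n_*$ disjoint tail events)

Suppose that $\mathcal T_0,\dots,\mathcal T_{n_*}\subset\{f(\theta_t)\to0\}$ are disjoint tail events of positive probability. By the Markov property,
$$\mathbb P(\mathcal T_k\mid\theta_1,\dots,\theta_t)=q_t^k(\theta_t)$$
for Borel functions with $\sum_kq_t^k\le1$. Put $D_t^k=D\cap\{q_t^k>1/2\}$. By Lévy's zero–one law and Lemma 3.2, almost surely on $\mathcal T_k$ we have $\theta_t\in D_t^k$ for all large $t$.

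At each time the $n_*+1$ sets $D_t^k$ are disjoint, so one of them carries at most half of the mass of every deep chamber. Some fixed $k$ therefore has this property at $N/(n_*+1)$ or more times in each of infinitely many windows.

By (7) and Lemma 3.4 with $A=0$, the probability of staying in $D_t^k$ throughout such a window tends to zero. Fatou's lemma gives $\mathbb P(\mathcal T_k)=0$, a contradiction.

The two phases show that the $\mathcal A_i$ are atoms and exhaust $\{f(\theta_t)\to0\}$. The formulas for $n_*$ follow from Theorem 3.1(b) and Setting 1. ∎

### 3.5 Identification of The Limit Set

#### 3.5.1 General Analytic Losses

Let $b(E,x)$ be the increasing limit of $b(E,B(x,r))$ as $r\downarrow0$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, $\omega$ is almost surely equal to a deterministic set $\omega_i$ on $\mathcal A_i$, and*
$$\{x:b(E_i,x)<p-2\}\subset\omega_i\subset\{x:b(E_i,x)\le p-2\}.$$

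*Proof.* The events $\{\omega\cap V\neq\emptyset\}$, for $V$ in a countable base, are tail events. So $\omega$ is constant on each outcome.

**Phase I:** (The first inclusion)

Let $b(E_i,x)<\Delta$, and let $V$ be any ball centered at $x$. For $u$ vanishing outside $W_i\setminus V$, inequality (4) with $Y=V$ bounds the remaining term of (7). So Lemma 3.4 applies to $D_t=W_i\setminus V$, with $A=0$ and a smaller $\delta$. By Borel–Cantelli, almost surely on $\mathcal A_i$, every late window contains a visit to $V$.

**Phase II:** (The second inclusion)

Let $b(E_i,x)>\Delta$. Choose $V=B(x,r)$ with $b(E_i,V)>\Delta$, and take $h$ from Lemma 3.1 with a smaller $\delta$. Let $\zeta$ be a fixed smooth $[0,1]$-valued function that is $0$ on $B(x,r/2)$ and $1$ outside $V$.

The cutoff $\min\{H_i,\zeta h\}$ satisfies (6) for some $\delta>0$. Phase I of the previous proof, applied to it, gives a tail event of positive probability inside $\mathcal A_i$ on which $x\notin\omega$. Hence $x\notin\omega_i$. ∎

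#### 3.5.2 An Explicit Rule at Minimizers

Suppose now that $\min f=0$, and let $Z=\{f=0\}$. The *local learning coefficient* $\lambda(x)$ of $x\in Z$ is defined by
$$\mu(B(x,r))=\epsilon^{\lambda(x)+o(1)}\quad\text{for all small }r.$$
It takes finitely many values. Each set $\{\lambda\le a\}$ is compact and subanalytic, and so has finitely many components (Watanabe, 2009; Larsson, 2026, Lemma 2.7).

Let $\Gamma(x,x')$ be the least $a$ for which $x$ and $x'$ lie in one component of $\{\lambda\le a\}$, and $\infty$ if there is none. Call $x\in Z$ *unpinched* if all small balls centered at $x$ are chambers. The following criterion is proved in Appendix B.10.

**Lemma 3.5.** *Suppose that, in analytic coordinates centered at $x\in Z$, we have $f\asymp f_1+\dots+f_n$, where the $f_j$ depend on disjoint groups of variables. Suppose that each $f_j$ is a finite sum of squared monomials or a nonnegative analytic function of two variables. Then $x$ is unpinched.*

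By the splitting lemma, this covers every minimizer whose Hessian has a kernel of dimension at most two.

**Theorem 3.4.** *Let Setting 1 and Assumptions 3.1–3.2 hold, and let every point of $Z$ be unpinched. Suppose that $p-2$ is none of the finitely many numbers $\Gamma(x,x')-\lambda(x)$. Then the outcomes with $f(\theta_t)\to0$ correspond bijectively, through their limit sets, to the sets $S$ such that*
$$S\text{ is a connected component of }\{x\in Z:\lambda(x)\le\min_S\lambda+p-2\}.$$

*Proof.* For $x\in Z$, let $V_x$ be a ball centered at $x$ that is a chamber with $\lambda(V_x)=\lambda(x)$. Take it so small that its closure meets only those components of sublevel sets of $\lambda$ that contain $x$. We claim that for every finite $F\subset Z$,
$$b\Big(V_x,\bigcup_{x'\in F}V_{x'}\Big)=\min_{x'\in F}\Gamma(x,x')-\lambda(x). \tag{9}$$

Let $a<\min_F\Gamma(x,\cdot)$. Take a fixed smooth $g$ that is $1$ near the component of $\{\lambda\le a\}$ containing $x$, if there is one, and $0$ near the other components. The integrand of its cost vanishes near $\{\lambda\le a\}$, so the cost is $O(\epsilon^a)$. This proves "$\ge$".

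Conversely, let $a=\Gamma(x,x')<\infty$. Join $V_x$ to $V_{x'}$ by a finite chain of balls $V_y$ whose consecutive intersections meet $\{\lambda\le a\}$. These balls and intersections have mass at least $\epsilon^{a+o(1)}$. Let $g$ have cost $\kappa$, and list $1$, the means of $g$ along the chain, and $0$. By (1), consecutive entries differ by at most $(\kappa\epsilon^{-a-o(1)})^{1/2}$. So $\kappa\ge\epsilon^{a+o(1)}$, which proves (9).

Cover $Z$ by $V_{x_1},\dots,V_{x_M}$, ordered by $\lambda$. This is a chamber system. By the choice of the balls, the minimum of $\lambda$ on any component of a sublevel set is attained at one of the centers.

By (9), $i$ is deep exactly when $x_i$ is the first center in its component $S$ of $\{\lambda\le\lambda(x_i)+\Delta\}$. This matches the deep indices with the sets in the statement. Finally, (9) gives $b(V_{x_i},x)=\Gamma(x_i,x)-\lambda(x_i)$ for $x\in Z$, so $\omega_i=S$ by Theorem 3.3. ∎

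In both examples below we take $f=(1+|\theta|^2)Q/(1+Q)$, which satisfies Assumption 3.1.

**Example 3.1.** In the plane, let $Q=(|\theta|^2-1)^2|\theta-e|^{10}|\theta+e|^6$ for a unit vector $e$. Then $Z$ is the unit circle. We have $\lambda(e)=1/6$, $\lambda(-e)=1/4$, and $\lambda=1/2$ elsewhere on $Z$. Theorem 3.4 gives the following outcomes with vanishing loss.

| Range of $p$ | Outcomes | Limit sets |
|---|---|---|
| $2<p<9/4$ | 2 | $\{e\}$ and $\{-e\}$ |
| $9/4<p<7/3$ | 1 | $\{e\}$ |
| $p>7/3$ | 1 | the whole circle |

**Counterexample 3.1 (A Pinched Minimizer).** Let $d\ge5$ and $Q=(x^2-x^4-|y|^2)^2$ on $\mathbb R\times\mathbb R^{d-1}$. The set $Z$ consists of two lobes that meet at the origin, and $\lambda\equiv1/2$ on it. The rule of Theorem 3.4 would predict one outcome.

However, consider the two functions $\min\{1,(\pm x/\epsilon^{1/4})_+\}$, cut off near $\partial U$. They have energy $O(\epsilon^{(d-2)/4})$ and squared norm of order $\epsilon^{1/2}$. So $\alpha_2\ge(d-4)/4$. By Theorem 3.2, there are at least two outcomes for all but finitely many $p\in(2,1+d/4)$.

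## 4 Overall conclusions

For analytic losses, the summability exponent of the step sizes acts as a cooling constant inside each critical level. SGD has one outcome for each eigenvalue that decays faster than $\epsilon^{p-2}$, and conductances describe the corresponding limit sets. The proofs use the near reversibility that isotropic Gaussian noise provides, and we make no claim for other noise. We also leave open the case $p=2$, the critical values $p=2+\alpha_k$, and whether the finite $\alpha_k$ are always rational.

## Appendix A. Supporting Lemmas

**Lemma A.1.** *For small $\eta$, the set $U\setminus\{f=0\}$ is covered by finitely many definable cells in $\mathcal B$, on each of which $f$ has constant sign. Their diameters can be taken arbitrarily small. For Lipschitz $g$ and $r\in\{1,2\}$:*

*(a) Each positive cell $E$ is a chamber. It satisfies $\mu(E)\le C\operatorname{vol}(E\cap\{f\le\epsilon\})$ and*
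$$\inf_a\int_E|g-a|^rd\mu\le C\ell^r\int_E|\nabla g|^rd\mu .$$

*(b) If $g=0$ on $\{f\le-\eta\}$, then $\int_{\{f<0\}}|g|^rd\mu\le C\int|\nabla g|^rd\mu$.*

*(c) $\int_Uf^2g^2d\mu\le C\epsilon^2(\|g\|^2+\|\nabla g\|^2)$.*

**Lemma A.2.** *Let $K>d$, and let $w$ be $e^{-f/\epsilon}$ clipped to $[\epsilon^K,\epsilon^{-K}]$. Suppose that $g$ has cost $\kappa=O(1)$ for one of the weights $\mu$ and $w$. Then there is a Lipschitz $[0,1]$-valued function that vanishes on $\{|f|\ge K\epsilon\ell\}$ and has cost at most $C(\kappa+\epsilon^{K/2-2})$ for both weights.*

**Lemma A.3.** *Fix $K$ and $n$, and let $Q_k$ be as in the proof of Theorem 3.1. There are boundedly many disjoint subsets of $Q_k$, depending definably on $(\epsilon,z_k)$, that satisfy (2) and cover $Q_k$ up to volume $\epsilon^{d+1}$.*

Let $P_t(x,y)$ be the transition density of SGD at step $t$, and put
$$m_t=\exp\big(-f/\epsilon_t+|\nabla f|^2/4\big)\mathbb I_{\mathcal B},\qquad J_t(x,y)=m_t(x)P_t(x,y),$$
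$$\mathcal V_t(u)=\int\big(P_t(u^2)-(P_tu)^2\big)m_t .$$
For $x,y\in\mathcal B$, expanding the Gaussian density and using the trapezoid rule gives
$$\log\frac{J_t(x,y)}{J_t(y,x)}=\frac{f(y)-f(x)-\frac12(y-x)\cdot(\nabla f(x)+\nabla f(y))}{\epsilon_t}=O\Big(\frac{|x-y|^3}{\epsilon_t}\Big). \tag{10}$$
Hence $m_tP_t\le(1+C\epsilon_t^2)m_t$ on $\mathcal B$, and $m_tP_t=(1+o(1))m_t$ on $U$.

Within a window, Setting 1 gives $m_t\asymp\mu$ on the $\epsilon\ell^2$-neighborhood of $D$, and
$$|\log(m_{t+1}/m_t)|\le C\ell^2/s\quad\text{on }D. \tag{11}$$

**Lemma A.4.** *Let $t$ lie in a window.*

*(a) Among pairs with $x\in D$ or $y\in D$, those with $|x-y|>\epsilon\ell^2$ have $J_t$-mass at most $\tau$. The others satisfy $J_t(y,x)=(1+O(\epsilon^2\ell^6))J_t(x,y)$.*

*(b) For bounded $u$ vanishing outside $D$,*
$$\epsilon^2\mathcal D(u)+\iint(u(x)-u(y))^2J_t\le C\mathcal V_t(u).$$

*(c) For a cutoff $h$, we have $\iint(h(x)-h(y))^2J_t\le C\epsilon^2\|\nabla h\|^2+\tau$.*

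The error in (10) is far too large to be summed over a window. The next lemma shows that it does not accumulate.

**Lemma A.5.** *In a window, define $\pi_s=m_s$, and let $\pi_{t+1}$ equal $\pi_tP_t$ on $D$ and $m_{t+1}$ outside $D$. Then $m_t/2\le\pi_t\le2m_t$ throughout the window.*

## Appendix B. Proofs of Lemmas

### B.1 The Proof of Lemma A.1

We use resolution of singularities (Atiyah, 1970; Watanabe, 2009, Theorem 2.3). Each zero of $f$ has a neighborhood that is the image of a proper analytic map from a $d$-manifold. This map is an isomorphism off $\{f=0\}$. In local coordinates above a zero, $f$ is a monomial up to sign, and the Jacobian is a monomial times a unit.

Cover the compact fibers by small coordinate cubes, rescale them, and split them into orthants. We obtain finitely many injective Lipschitz maps $\phi:(0,1)^d\to\mathcal B$ with
$$f\circ\phi=au^k\quad(a\ne0,\ k\ne0),\qquad|\det D\phi|\asymp u^h ,$$
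such that the images of $(0,1/2)^d$ cover $U\setminus\{f=0\}$. The cells are the images of $(0,1)^d$. Put $F=au^k/\epsilon$ and $\varrho=u^he^{-F}$, and fix $j$ with $k_j\ge1$.

(a) Shrinking $u_j$ shows that, for $z\ge1$,
$$\operatorname{vol}(E\cap\{f\le z\epsilon\})\le Cz^C\operatorname{vol}(E\cap\{f\le\epsilon\}).$$
So $\mu(E)$ is comparable to the last volume, which is $\epsilon^{\lambda+o(1)}$ with $\lambda=\min_i(h_i+1)/k_i$.

In the coordinates $s_i=-\log u_i$, the measure $\varrho\,du$ is log-concave. Its density is at most $e^{-\sum s_i}$ and its mass is at least $\epsilon^C$. After normalization, its second moment is therefore $O(\ell^2)$.

A log-concave probability measure with second moment $R^2$ has Cheeger constant at least $c/R$ (Bobkov, 1999). This gives the inequality for $r=1$, and Cheeger's inequality gives it for $r=2$. Both transfer to $E$ because $s\mapsto\phi(u)$ is Lipschitz.

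(b) Take $\eta\le|a|2^{-|k|}$ for every negative cell. Along the path $u+\vartheta(\mathbf 1-u)$, $0\le\vartheta\le1/2$, the weight $\varrho$ increases, and $g\circ\phi$ vanishes at the endpoint. For each $\vartheta$, this map of $u$ has Jacobian at least $2^{-d}$. Integrating the gradient along these paths gives the claim.

(c) Let $G=\zeta(u_j)\,g\circ\phi$, where $\zeta$ is smooth, equals $1$ on $[0,1/2]$, and vanishes at $1$. The function
$$\partial_j(u_jFG^2\varrho)=\big((1+h_j+k_j)F-k_jF^2\big)G^2\varrho+2u_jFG\,\partial_jG\,\varrho$$
has integral zero. Cauchy–Schwarz gives $\int F^2G^2\varrho\le C\int(G^2+|\partial_jG|^2)\varrho$. Sum over the cells. ∎

### B.2 The Proof of Lemma A.2

Clip $g$ to $[0,1]$. Multiply it by a function of $f$ that falls linearly from $1$ to $0$ between $K\epsilon\ell/2$ and $K\epsilon\ell/2+\epsilon$. The cost is now $O(\kappa+\epsilon^{K/2-2})$.

Mollify at scale $\epsilon$. Both weights change by a bounded factor over distance $\epsilon$, so the cost keeps this order. At a point with $f\le-K\epsilon\ell$, the surrounding $\epsilon$-ball lies in $\{f<0\}$ and has weight at least $c\epsilon^{-K}$. The mollified function therefore satisfies $g^2\le C\epsilon^{K-d}<1/4$ there.

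Finally pass to $(2g-1)_+$. This function vanishes wherever the two weights differ, and its cost on that set is $O(\epsilon^K)$ for both. ∎

### B.3 The Proof of Lemma A.3

Fix a small $\beta>0$. Rescale $Q_k$ into $(0,1)^d$, and split it into boundedly many definable sets on each of which $w$ varies by a factor of at most $\epsilon^{-\beta}$. Let $X$ be one of them, with volume $v\ge\epsilon^{d+2}$.

We use the parametrization theorem for definable families (Pila and Wilkie, 2006, Theorem 2.3 and Corollary 5.2). For every $r$, the set $X$ is the union of the images of boundedly many $C^r$ maps $\phi:(0,1)^d\to X$. Their derivatives up to order $r$ are bounded by $1$, and they depend definably on the parameters.

Let $j=\det D\phi$. By o-minimality, the number of noncritical preimages of a point is bounded, so $\int|j|\le Cv$. Comparing $j$ with its Taylor polynomial on cubes of side $\rho$ gives
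$$|j|+|\nabla j|\le C(\rho^{-d-1}v+\rho^{r-2}).$$
With $\rho^{d+1}=\epsilon^\beta$ and $r$ large, this is at most $C\epsilon^{-\beta}v$.

Let $T$ be one of the boundedly many components of $\{|j|>\epsilon^\beta v\}$. Take a maximal $\epsilon^{3\beta}$-separated subset of $T$, and intersect the balls of radius $3\epsilon^{3\beta}$ around its points with the cube. On these convex sets $|j|\ge\epsilon^\beta v/2$.

There are $O(\epsilon^{-3d\beta})$ such sets, and any two are joined by a chain with overlaps of volume at least $c\epsilon^{3d\beta}$. Chaining their Poincaré inequalities and changing variables gives
$$\inf_a\int_{\phi(T)}(g-a)^2\le C\epsilon^{-C_d\beta}\int_X|\nabla g|^2,$$
where $C_d$ depends only on $d$.

The sets $\phi(T)$ cover $X$ up to volume $C\epsilon^\beta v$. Repeat the construction on the remainder. After boundedly many rounds, less than $\epsilon^{d+2}$ is left. Make the pieces disjoint, restore the weight and the scale, and choose $(C_d+1)\beta<1/n$. ∎

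### B.4 The Proof of Lemma A.4

(a) On $D$ we have $m_t\le Ce^{\ell^2}$, and a step longer than $\epsilon\ell^2$ has probability at most $e^{-c\ell^4}$. If $y\in D$, use $J_t(x,y)\le J_t(y,x)e^{C|x-y|^2/\epsilon}$, which follows from (10). The second claim is immediate from (10).

(b) We have
$$2\mathcal V_t(u)=\iiint(u(y)-u(y'))^2\,m_t(x)P_t(x,y)P_t(x,y'),$$
and $P_t(x,y)\ge c\epsilon^{-d}$ for $x\in\mathcal B$ and $|x-y|\le2\epsilon$. Restricting to $|x-y|\le\epsilon$ and $|y-y'|\le\epsilon$ bounds $\epsilon^2\mathcal D(u)$. For the other term, average the inequality
$$(u(x)-u(y))^2\le2(u(x)-u(y'))^2+2(u(y')-u(y))^2$$
over $y'\in B(x,\epsilon)$.

(c) Discard the long pairs by (a). For the others, every $z$ on the segment $[x,y]$ satisfies
$$J_t(x,y)\le C\epsilon^{-d}e^{-|x-y|^2/(8\epsilon^2)}\mu(z).$$
Write $h(x)-h(y)$ as an integral along that segment and apply Cauchy–Schwarz. ∎

### B.5 The Proof of Lemma A.5

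For $A\subset D$, put $g=P_t\mathbb I_A$ and
$$\psi=\psi_t(A)=\int\min\{g,1-g\}\,m_t\ \ge\ \mathcal V_t(\mathbb I_A).$$
By Lemma A.4(a) and (b),
$$|m_tP_t(A)-m_t(A)|=\Big|\iint_{x\notin A,\,y\in A}\big(J_t(x,y)-J_t(y,x)\big)\Big|\le C(\epsilon^2\ell^6\psi+\tau). \tag{12}$$

The mollification $\tilde u$ of $\mathbb I_A$ satisfies
$$\int\big(|\nabla\tilde u|+|\tilde u-\mathbb I_A|\big)d\mu\le C\epsilon\,\mathcal D(\mathbb I_A)\le C\psi/\epsilon .$$
Apply Lemma A.1 with $r=1$. Up to mass $C\ell\psi/\epsilon$, the set $A$ either contains or misses each positive cell, and it misses $\{f<0\}$. Let $\mathcal S$ be the finite family of intersections of $D$ with unions of positive cells, including $\emptyset$. Then some $S\in\mathcal S$ satisfies
$$|m_t(A)-m_t(S)|\le C\ell\psi/\epsilon. \tag{13}$$

We now build a concave function that bends sharply near each $m_t(S)$:
$$\Phi_t(v)=\sum_{S\in\mathcal S}\varphi(v,m_t(S)+\tau),\qquad\varphi(v,z)=\int_0^{\tau^{-2}}\frac{\min\{v,rz\}}{|r-1|+\tau^2}\,dr .$$
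The function $\varphi$ is nondecreasing in both variables, homogeneous of degree one, and concave in $v$. For $0\le v\le\tau^{-1}/3$ and $z\ge\tau$,
$$\varphi\ge v,\qquad\partial_v\varphi\le C\ell^3,\qquad-\partial_v^2\varphi=\frac1{|v-z|+\tau^2z}.$$
The masses to which we apply these formulas are $O(e^{\ell^2})$, so they lie in this range.

Fix a time $T$ in the window and a set $A_T\subset D$. With independent uniform variables $\mathsf U_t$ on $[0,1]$, define sets backward in time by
$$A_t=D\cap\{P_t\mathbb I_{A_{t+1}}>\mathsf U_t\}.$$
Condition on $A=A_{t+1}$ and write $\bar v=m_tP_t(A)$. The mass $m_t\{g>\mathsf U_t\}$ has mean $\bar v+\psi$ given $\mathsf U_t<1/2$, and mean $\bar v-\psi$ given $\mathsf U_t>1/2$. Jensen's inequality, (12) and (13) give
$$\begin{aligned}\mathbb E\,\Phi_t(m_t(A_t))&\le\tfrac12\Phi_t(\bar v+\psi)+\tfrac12\Phi_t(\bar v-\psi)\\&\le\Phi_t(\bar v)-\frac{c\epsilon\psi^2}{\ell(\psi+\tau)}\\&\le\Phi_t(m_t(A))-c\epsilon\ell^{-1}\psi+C\ell^3\tau .\end{aligned}$$
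In the last step, the gain $c\epsilon\ell^{-1}\psi$ absorbs the drift $C\epsilon^2\ell^9\psi$.

By (11) and homogeneity, $\Phi_t(m_t(A))\le e^{C\ell^2/s}\Phi_{t+1}(m_{t+1}(A))$. Summing over the window yields
$$\max_t\mathbb E\,m_t(A_t)+\epsilon\ell^{-1}\sum_t\mathbb E\,\psi_t(A_{t+1})\le C\ell^3\big(m_T(A_T)+N\tau\big). \tag{14}$$

The signed measure $\pi_t-m_t$ lives on $D$, and there $\mathbb E[\mathbb I_{A_t}\mid A_{t+1}]=P_t\mathbb I_{A_{t+1}}$. Therefore
$$(\pi_T-m_T)(A_T)=\sum_{t=s}^{T-1}\mathbb E\,(m_tP_t-m_{t+1})(A_{t+1}).$$
By (11), (12) and (14), the absolute value of this sum is at most
$$C(\epsilon\ell^{10}+N\ell^5/s)\,m_T(A_T)+CN\tau\le C\ell^{-1}m_T(A_T)+CN\tau .$$
Since $A_T$ is arbitrary, $\pi_T=(1+O(1/\ell))m_T$ up to a signed measure of total variation $O(N\tau)$. One more step gives, pointwise on $D$,
$$\pi_{T+1}=(1+o(1))m_{T+1}+O(N\tau\epsilon^{-d}).$$
As $m_{T+1}\ge ce^{-\ell^2}$ on $D$, the lemma follows. ∎

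### B.6 The Proof of Lemma 3.1

By Lemma A.2 with $K$ large, there is a cutoff $g$ of cost $\kappa\le C\epsilon^{\Delta+3\delta}\mu(E)$. Choose an interval $I\subset[1/3,2/3]$ of length at least $c$, at distance at least $c$ from all the means $\bar g_{E_j}$ of a chamber system. Chebyshev's inequality, with (1) on each chamber and the cost bound on $\{f<0\}$, gives $\mu\{g\in I\}\le\epsilon^{-o(1)}\kappa$.

Let $h=\chi(g)$, where $\chi$ rises linearly from $0$ to $1$ across $I$. Then $h\le3g$, $1-h\le3(1-g)$ and $|\nabla h|\le C|\nabla g|$. Also $\min\{h,1-h\}=0$ unless $g\in I$. These bounds give the claim. ∎

### B.7 The Proof of Lemma 3.2

Let $g$ be bounded and vanish outside $U$, and put $G=P_tg$. Gaussian integration by parts gives
$$G^2+\epsilon_t^2|\nabla G|^2\le P_t(g^2).$$
Integrate against $m_t$, and use $m_tP_t\le(1+C\epsilon_t^2)m_t$ and Lemma A.1(c). For a small constant $\gamma>0$ we obtain
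$$\int_Ue^{3\gamma f^2}G^2m_t\le(1+C\epsilon_t^2)\int g^2m_t .$$
Since $p>2$, we have $0\le1/\epsilon_t-1/\epsilon_{t-1}\le\epsilon_t$, so $m_{t-1}\le e^{\gamma f^2+C\epsilon_t^2}m_t$. Hence the map $g\mapsto\mathbb I_Ue^{\gamma f^2}P_tg$ has norm at most $e^{C\epsilon_t^2}$ from $L^2(m_t)$ to $L^2(m_{t-1})$.

Iterate this bound, starting from $\mathbb I_Ue^{f/(2\epsilon_t)}$, whose norm in $L^2(m_{t-1})$ is bounded. Finish with the Cauchy–Schwarz estimate
$$|P_sg(x)|\le C\epsilon_s^{-d/2}e^{f(x)/(2\epsilon_s)}\|g\|_{L^2(m_s)},\qquad x\in U.$$
With $y_t=f(\theta_t)/\epsilon_t$, we get for all large $s<t$
$$\mathbb E\Big[\exp\Big(\frac{y_t-y_s}2+\sum_{s<i<t}\epsilon_i^2(\gamma y_i^2-C)\Big);\ \theta_s,\dots,\theta_t\in U\Big]\le C\epsilon_s^{-d/2}.$$
Apply Markov's inequality and Borel–Cantelli over the pairs $(s,t)$. Almost surely on $\{f(\theta_t)\to0\}$, there is $s_1$ such that
$$y_t\le y_s+2\sum_{s<i<t}\epsilon_i^2(C-\gamma y_i^2)+C'\log t\qquad(s_1\le s<t). \tag{15}$$

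For the upper bound, take $s$ to be the last time in $[s_1,t)$ with $y_s\le\sqrt{2C/\gamma}$, or $s_1$ if there is none. Then (15) gives $y_t\le C'\log t+O(1)$.

For the lower bound, suppose that $y_s\le-4C'\log s$ for a large $s$. Induction in (15) gives, for $s<t\le2s$,
$$-y_t\ge z_t:=C'\log s+\gamma\sum_{s<i<t}\epsilon_i^2y_i^2 .$$
Thus $z_{t+1}\ge(1+\epsilon_t^2)z_t$. Since $\sum_{s<t<2s}\epsilon_t^2\ge s^c$, the value $|y_{2s}|$ exceeds every fixed power of $s$. This contradicts $|y_{2s}|\le\eta/\epsilon_{2s}$. ∎

### B.8 The Proof of Lemma 3.3

Let $F=\{1/4\le H\le3/4\}$. A path that leaves $W$ either lands in $F$ or makes a step that changes $H$ by at least $1/2$. Started from $\mu|_W$ and killed outside $D$, the process has law at most $C\pi_t\le Cm_t$. By Lemma A.4(c), the second possibility contributes at most $CN(\epsilon^2\mathcal C(H)+\tau)$.

Let $v_t(x)$ be the probability, from $\theta_t=x$, of visiting $F$ by time $s+N$ without leaving $D$, and put $v_{s+N+1}=0$. The function $k_t=\mathbb I_D(v_t-P_tv_{t+1})$ is nonnegative and vanishes outside $F$. Let $\mathcal K=\sum_t\int k_tm_t$.

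We have $v_t\le P_tv_{t+1}+k_t$ and $v_t^2\le(P_tv_{t+1})^2+2k_t$. Integrating against $\pi_t$ and telescoping by Lemma A.5 gives
$$\int v_s\,d\mu+\max_t\|v_t\|^2+\sum_t\mathcal V_t(v_{t+1})\le C\mathcal K. \tag{16}$$

The cutoff $\varphi=\min\{4H,1,4(1-H)\}$ equals $1$ on $F$ and satisfies $\|\varphi\|^2+\|\nabla\varphi\|^2\le C\mathcal C(H)$. Hence
$$\mathcal K=\sum_t\int\varphi\,(v_t-v_{t+1})\,m_t+\sum_t\iint\varphi(x)\big(v_{t+1}(x)-v_{t+1}(y)\big)J_t(x,y).$$
By summation by parts and (11), the first sum is at most $C\|\varphi\|\max_t\|v_t\|$.

With $v=v_{t+1}$, a term of the second sum equals
$$\frac12\iint\big(v(x)-v(y)\big)\Big[\big(\varphi(x)-\varphi(y)\big)J_t(x,y)+\varphi(y)\big(J_t(x,y)-J_t(y,x)\big)\Big].$$
By Lemma A.4, this is at most $C\mathcal V_t(v)^{1/2}(\epsilon^2\mathcal C(H)+\tau)^{1/2}+C\tau$.

Put $R=N(\epsilon^2\mathcal C(H)+\tau)$. Since $N\epsilon^2\ge1$, inequality (16) gives $\mathcal K\le C\sqrt{\mathcal KR}+CR$. So $\mathcal K\le CR$, and (16) completes the proof. ∎

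### B.9 The Proof of Lemma 3.4

For $t>s$, let $\rho_t$ be the density of the killed law with respect to $\pi_t$, and put $I_t=\int\rho_t^2\pi_t$. Then $\|\rho_t\|_1\le C$ and $I_{s+1}\le e^{2\ell^2}$.

The reversed kernel
$$\hat P(y,x)=\frac{\pi_t(x)P_t(x,y)}{(\pi_tP_t)(y)}$$
is Markov, and $\rho_{t+1}=\mathbb I_{D_{t+1}}\hat P\rho_t$. Within distance $2\epsilon$ of $D$, Lemma A.5 gives $\pi_tP_t\asymp\mu$, and $\hat P(y,x)\ge c\epsilon^{-d}$ for $|x-y|\le2\epsilon$. The argument of Lemma A.4(b) therefore yields
$$I_t-I_{t+1}\ge\int\big(\hat P(\rho_t^2)-(\hat P\rho_t)^2\big)\,\pi_tP_t\ge c\epsilon^2\mathcal D(\rho_t).$$
So $I_t$ is nonincreasing. At each time where the hypothesis holds, $(I_t-CA)_+$ shrinks by a factor of $1-c\epsilon^{2+\Delta-\delta}$ or better. Since $N\epsilon^{2+\Delta-\delta}=\epsilon^{-\delta+o(1)}$, the first claim follows.

If $A=0$, the mass of $\nu$ is at most $(\tau\mu(D))^{1/2}\le\tau^{1/3}$. ∎

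### B.10 The Proof of Lemma 3.5

It suffices to find neighborhoods $V\subset V'$ of $x$ and a constant $K$ such that
$$\inf_a\int_{V\cap\{f\le\epsilon\}}(g-a)^2\le C\ell^2\int_{V'\cap\{f\le K\epsilon\}}|\nabla g|^2, \tag{17}$$
with Lebesgue measure on both sides. Indeed, a small ball around $x$ is covered, up to a null set, by cells inside $V$. Lemma A.1(a) then extends (17) to (1).

Property (17) is unaffected by analytic changes of coordinates and by replacing $f$ with a comparable function. Since variance tensorizes, it also passes to sums in disjoint variables. Two cases remain.

*Sums of squared monomials.* Let $X=\{u\in(-1,1)^d:\max_ku^{2k}\le\epsilon\}$, where $k$ ranges over the exponents that occur. In logarithmic coordinates, Lebesgue measure on each orthant of $X$ is log-concave. As in B.1, each orthant has Poincaré constant $C\ell^2$.

Sections of $X$ parallel to an axis are symmetric intervals. So each coordinate reflection $R_j$ satisfies
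$$\int_X(g-g\circ R_j)^2\le4\int_X|\partial_jg|^2 .$$
This compares the means on adjacent orthants and proves (17).

*Two variables.* The zero function is trivial, so let $f$ vanish to finite order $m$ at the origin. After a rotation, Weierstrass preparation gives
$$f(x,y)\asymp\prod_{i=1}^m|y-y_i(x)|.$$
Consider small $x\ge0$; the other side is symmetric. The roots are Puiseux series of size $O(x)$. They are therefore Lipschitz, and each function $|\operatorname{Re}y_j-y_i|$ is nondecreasing.

Suppose that $f(x,y)\le\epsilon$. Let $y_j(x)$ be a root nearest to $y$, and put $z=y-\operatorname{Re}y_j(x)$. Then $|z|\le\rho:=C\epsilon^{1/m}$. For $0\le x'\le x$ and every $i$,
$$|z+\operatorname{Re}y_j(x')-y_i(x')|\le|z|+|\operatorname{Re}y_j(x)-y_i(x)|\le3|y-y_i(x)| .$$
So the curve $x'\mapsto(x',z+\operatorname{Re}y_j(x'))$ joins $(0,z)$ to $(x,y)$ inside $\{f\le K\epsilon\}$. The map $(x,z)\mapsto(x,y)$ preserves area. Integrating along these curves bounds $\int(g(x,y)-g(0,z))^2$ by the right side of (17).

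Finally, for $K$ large, the square $[-\rho,\rho]^2$ lies in $\{f\le K\epsilon\}$. If $a$ is the mean of $g$ on this square, the trace inequality gives
$$\int_{-\rho}^{\rho}(g(0,z)-a)^2dz\le C\rho\int_{[-\rho,\rho]^2}|\nabla g|^2 .$$
The two bounds together prove (17). ∎
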